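# The number of limits needed for viscosity variational inequalities over equilibrium problems, variational inclusions and nonexpansive semigroups

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many successive norm limits are needed to solve the variational inequality for $A-\gamma f$ over the common solutions of generalized mixed equilibrium problems, a variational inclusion and the fixed point problem of a nonexpansive semigroup. Here $A$ is a bounded, self-adjoint, strongly positive operator on a separable real Hilbert space of dimension at least three, $f$ is an $\alpha$-contraction of a closed convex set containing the unit ball, and the inequality is assumed solvable. Each approximation may be produced by any Borel rule from finitely many exact, adaptively chosen evaluations of the data.

One limit suffices if and only if $\gamma\alpha$ lies below the spectrum of $A$. Exactly two limits are needed from the bottom of the spectrum up to and including the bottom of the essential spectrum, although $A-\gamma f$ need not be monotone there. Beyond that point no finite number of limits suffices, even when the solution is unique. The lower bounds also hold for randomized methods with any fixed positive probability of success. In particular, the borderline value of $\gamma$ admitted by Jeong (Fixed Point Theory Appl. 2014:57, 2014) cannot be reached by any iteration in this model.

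**MSC:** 47H09; 47H20; 47J20; 03E15

**Keywords:** variational inequality; viscosity method; nonexpansive semigroup; essential spectrum; solvability complexity index

## 1 Introduction

Throughout, $H$ is a separable real Hilbert space with closed unit ball $\mathbb B$, the set $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\operatorname{Fix}$ for the set of fixed points of a mapping or of a family of mappings.

A *nonexpansive semigroup* on $H$ is a family $\mathfrak S=\{T(t):t\ge0\}$ of $1$-Lipschitz self-mappings with $T(0)=I$, $T(s+t)=T(s)T(t)$ and continuous orbits. A mapping $B:C\to H$ is *$\beta$-inverse strongly monotone* when $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ on $C\times C$.

Take $F,B,B_1,B_2:C\to H$ inverse strongly monotone with positive constants $\zeta,\beta,\beta_1,\beta_2$, a maximal monotone operator $M$, and numbers $\mu_i\in(0,2\beta_i]$. Let $I(B,M)$ be the set of $x\in C$ with

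$$0\in Bx+Mx,\tag{1.1}$$

let $GMEP$ be the set of $x\in C$ with

$$\theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0\qquad(y\in C),\tag{1.2}$$

and let $\Omega$ be the set of first components of the pairs $(\bar x,\bar y)\in C\times C$ with

$$\begin{cases}G_1(\bar x,x)+\phi(x)-\phi(\bar x)+\langle B_1\bar y+\mu_1^{-1}(\bar x-\bar y),x-\bar x\rangle\ge0&(x\in C),\\ G_2(\bar y,y)+\psi(y)-\psi(\bar y)+\langle B_2\bar x+\mu_2^{-1}(\bar y-\bar x),y-\bar y\rangle\ge0&(y\in C).\end{cases}\tag{1.3}$$

The real-valued pair $(\theta,\varphi)$, and likewise $(G_1,\phi)$ and $(G_2,\psi)$, is subject to the usual conditions:

- (H1) $\theta(x,x)=0$;
- (H2) $\theta(x,y)+\theta(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}\theta(tz+(1-t)x,y)\le\theta(x,y)$;
- (H4) $\varphi$ and each $\theta(x,\cdot)$ are convex and lower semicontinuous;
- (H5) for $x\in H$ and $r>0$, some $y\in C$ satisfies $\theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set.

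Assume that $\mathcal F=\operatorname{Fix}(\mathfrak S)\cap GMEP\cap\Omega\cap I(B,M)$ is nonempty. Let $f:C\to C$ be $\alpha$-Lipschitz with $0<\alpha<1$, let $\gamma>0$, and let $A$ be bounded and self-adjoint with

$$\bar\gamma:=\min\operatorname{sp}(A)>0,\qquad \bar\gamma_e:=\min\operatorname{sp}_{\rm ess}(A).$$

We put $\bar\gamma_e=\infty$ in finite dimensions. Viscosity methods seek $x^*\in\mathcal F$ such that

$$\langle(A-\gamma f)x^*,x-x^*\rangle\ge0\qquad(x\in\mathcal F).\tag{1.4}$$

The solution set of (1.4) is denoted by $S$.

For a single nonexpansive mapping, Marino and Xu [2] solved (1.4) by a strongly convergent iteration when $\gamma\alpha<\bar\gamma$. Jeong [1] treated the set $\mathcal F$ above by the scheme

$$\begin{cases}y_n=\Gamma\,T^{(\theta,\varphi)}_{\delta_n}(x_n-\delta_nFx_n),\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)\dfrac1{t_n}\displaystyle\int_0^{t_n}T(s)J_{M,\lambda}(y_n-\lambda By_n)\,ds,\end{cases}\tag{1.5}$$

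whose operators are recalled in Section 2. Theorem 3.1 of [1] asserts strong convergence to a point of $S$ when $\|A\|\le1$, the parameters satisfy suitable conditions, and

$$0<\gamma<\frac{\bar\gamma}{\alpha(1-\alpha_n\bar\gamma)}.\tag{1.6}$$

Because $0<\alpha_n\to0$, condition (1.6) for all $n$ amounts to $\gamma\alpha\le\bar\gamma$. It thus includes a value at which strong monotonicity can be lost. This raises the question of how far $\gamma$ can be increased if (1.5) may be replaced by any method whatever.

For $A=I$, the borderline case is the hierarchical fixed point problem. Moudafi and Maingé [3] and Xu [4] obtain solutions of that problem as iterated limits of doubly indexed nets. For the related bilevel minimization problem, single sequences converge under extra growth conditions; see Boţ *et al.* [5]. Zhang *et al.* [6] proved a lower bound for zero-respecting bilevel algorithms. Their hard instance depends on the number of iterations, so it does not exclude convergence. Neumann [7] showed that finding a fixed point of a nonexpansive self-mapping of the infinite-dimensional Hilbert ball is computationally equivalent to taking one limit.

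Motivated by (1.6), we count the limits required by (1.4), in the sense of Hansen's solvability complexity index [8]. If $\dim H\ge3$ and $\mathbb B\subset C$, the least number of limits with which a Borel method solves all solvable instances is

$$1\ \text{ if }\gamma\alpha<\bar\gamma,\qquad 2\ \text{ if }\bar\gamma\le\gamma\alpha\le\bar\gamma_e,\qquad\infty\ \text{ if }\gamma\alpha>\bar\gamma_e.$$

Randomization changes none of these numbers. The first case follows from [2]. To our knowledge, the lower bounds and the two-limit method in the nonmonotone range are new.

## 2 Preliminaries

Fix $H,C,A,\gamma,\alpha$ and the constants $\zeta,\beta,\beta_i,\mu_i$. An *instance* is a choice of the remaining data of Section 1 with $\mathcal F\ne\emptyset$. It is *solvable* if $S\neq\emptyset$ and *uniquely solvable* if $S$ is a single point.

Put $J_{M,r}=(I+rM)^{-1}$. For $x\in H$ and $r>0$ there is exactly one $z=T_r^{(\theta,\varphi)}x\in C$ with

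$$\theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle\ge0\qquad(y\in C),$$

and $T_r^{(\theta,\varphi)}$ is nonexpansive; see [1, Lemma 2.1]. We write

$$\Gamma=T^{(G_1,\phi)}_{\mu_1}(I-\mu_1B_1)\,T^{(G_2,\psi)}_{\mu_2}(I-\mu_2B_2).$$

**Definition 2.1** A *query* asks for one of the following, and is answered exactly:

- the value of $f$, $F$, $B$, $B_1$ or $B_2$ at a chosen point;
- the value of one of the four resolvents at a chosen point and parameter;
- a whole orbit segment $[0,1]\ni s\mapsto T(st)x$, for chosen $x$ and $t$.

A *procedure* is a Borel rule that, given a seed $u\in[0,1]$ and the answers received so far, either selects the next query or stops with a point of $H$.

A *$k$-limit method* is a family of procedures, indexed by $(n_1,\dots,n_k)\in\mathbb N^k$, that share one uniformly distributed seed. It *succeeds* if all its procedures stop and their outputs have an iterated norm limit

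$$\lim_{n_1\to\infty}\cdots\lim_{n_k\to\infty}x_{n_1,\dots,n_k}\in S.$$

It is *deterministic* if it ignores the seed.

We use three known results.

**Lemma 2.1** ([2]) *Let $U:H\to H$ be nonexpansive with a fixed point, let $f:H\to H$ be an $\alpha$-contraction, and let $\gamma\alpha<\bar\gamma$. The iteration $x_{n+1}=\frac{\gamma}{n+1}f(x_n)+(I-\frac1{n+1}A)Ux_n$ converges strongly to the unique solution of (1.4) with $\operatorname{Fix}(U)$ in place of $\mathcal F$. For $A=I$, $\gamma=1$ and $f\equiv c$, the limit is $P_{\operatorname{Fix}(U)}c$.*

**Lemma 2.2** ([9]) *Let $g:H\to\mathbb R$ be convex and Lipschitz. For each initial point, $x'\in-\partial g(x)$ has a unique locally absolutely continuous solution. These solutions form a nonexpansive semigroup whose fixed points are the minimizers of $g$.*

**Lemma 2.3** ([10, Theorems 13.7 and 22.4]) *Every Borel subset of $\{0,1\}^{\mathbb N}$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection. No single class $\mathbf\Sigma^0_\xi$, $\xi<\omega_1$, contains all Borel subsets of $\{0,1\}^{\mathbb N}$.*

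The next lemma is a standard consequence of strict convexity; for integral means compare Suzuki [11].

**Lemma 2.4** *For each instance there is a nonexpansive $U:H\to C$ with $\operatorname{Fix}(U)=\mathcal F$ whose values are given by a fixed formula involving finitely many queries.*

*Proof* The mappings $U_1=T_\zeta^{(\theta,\varphi)}(I-\zeta F)$, $U_2=\Gamma$ and $U_3=J_{M,\beta}(I-\beta B)$ are nonexpansive on $C$. By the definitions of the resolvents, their fixed point sets are $GMEP$, $\Omega$ and $I(B,M)$. Put

$$\bar U=\tfrac14\Big(U_1+U_2+U_3+\int_0^1T(s)\,ds\Big),\qquad U=P_C\bar UP_C.$$

Clearly $\mathcal F\subset\operatorname{Fix}(U)$. If $Ux=x$ and $p\in\mathcal F$, then $x\in C$ and

$$\|x-p\|^2+\|\bar Ux-x\|^2\le\|\bar Ux-p\|^2\le\|x-p\|^2,$$

so $\bar Ux=x$. Thus $x$ is an average of points of the closed ball with center $p$ and radius $\|x-p\|$. Strict convexity and continuity give $U_ix=x$ and $T(s)x=x$ for $0\le s\le1$. Hence $x\in\mathcal F$. $\square$

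Fix a dense sequence $\{c_i\}$ in $C$. For a nonempty closed $X\subset C$, put $X^0=X$. Let $i_k(X)$ be the least $i$ for which $X^{k-1}\cap(c_i+2^{-k}\mathbb B)$ is nonempty, and let $X^k$ be this intersection. Denote the unique point of $\bigcap_kX^k$ by $\operatorname{sel}(X)$, and put $\operatorname{sel}(\emptyset)=0$.

This is the construction of Kuratowski and Ryll-Nardzewski [12]. The idea that weak compactness produces selectors which are norm limits goes back to Jayne and Rogers [13].

**Lemma 2.5** *Let $X\neq\emptyset$ and $X_m$ be closed subsets of $C$. Suppose that, for each weakly compact $W$ and all sufficiently large $m$, the set $W$ meets $X_m$ if and only if it meets $X$. Then $\operatorname{sel}(X_m)\to\operatorname{sel}(X)$ in norm.*

*Proof* The indices $i_1(X),\dots,i_k(X)$ are determined by finitely many tests of whether $X$ meets a finite intersection of closed balls. Such intersections are weakly compact. For large $m$, the set $X_m$ therefore has the same first $k$ indices, and $\|\operatorname{sel}(X_m)-\operatorname{sel}(X)\|\le2^{1-k}$. $\square$

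The last lemma builds a semigroup that reveals its fixed point set only gradually and from outside. It is related to the resisting oracles of Nemirovsky and Yudin [14] and to the description of fixed point sets by negative information in [7].

**Lemma 2.6** *Fix a unit vector $e$ and $0<\varepsilon\le1$. Let $Z_1\supset Z_2\supset\cdots$ be nonempty closed convex subsets of $e^\perp\cap\frac34\mathbb B$, let $\omega\in\{0,1\}^{\mathbb N}$, and put $h(\omega)=\varepsilon\sum_{i\ge1}2^{-i-2}\omega_i$. To each input $(\{Z_k\},\omega)$ one can assign a nonexpansive semigroup on $H$ with these properties.*

(a) *Its fixed point set is $X=h(\omega)e+\bigcap_kZ_k\ne\emptyset$.*

(b) *If $x\notin X$ and $t\ge0$, there is $k$ such that all inputs with the same $Z_1,\dots,Z_k,\omega_1,\dots,\omega_k$ give the same segment $(T(s)x)_{0\le s\le t}$.*

(c) *For fixed $\{Z_k\}$, the point $T(t)x$ is continuous in $\omega$, uniformly for $x\in H$ and bounded $t$.*

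*Proof* The set $X$ is nonempty by weak compactness. Let $h_k$ be the $k$th partial sum of $h=h(\omega)$, so that $0\le h-h_k\le2^{-k-2}$. Define

$$d(x)=\operatorname{dist}(x,X),\quad d_k(x)=\operatorname{dist}(x,Z_k+h_ke),\quad g(x)=\sup_{k\ge1}4^{-k^2}\big(d_k(x)-2^{-k}\big)_+.$$

The function $g$ is convex and Lipschitz. We take its semigroup from Lemma 2.2.

Since $d_k\le d+2^{-k-2}$ and $(d-2^{-k-1})_+\le2^{k-1}d^2$, we have $0\le g\le d^2/4$. For $0\ne v\in\partial g(x)$ and $s>0$, it follows that

$$s\|v\|\le g(x+sv/\|v\|)\le(d(x)+s)^2/4.$$

Taking $s=d(x)$, or letting $s\downarrow0$ if $d(x)=0$, gives $\|v\|\le d(x)$. By Gronwall's inequality,

$$d(T(t)x)\ge \exp(-t)\,d(x).\tag{2.1}$$

The open sets $O_k=\{d_k>2^{1-k}\}$ increase, because $d_{k+1}\ge d_k-2^{-k-3}$. They cover $H\setminus X$, because $d_k(x)\ge\operatorname{dist}(x-he,Z_j)-2^{-k-2}$ for $k\ge j$. On $O_k$, the $k$th term of $g$ is at least $4^{-k^2}d_k/2>0$. Hence the minimizers of $g$ are exactly the points of $X$, which proves (a).

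All the sets $Z_i+h_ie$ lie in $\mathbb B$. On $O_k$ we therefore have $d_i\le d_k+2\le2^{k+1}d_k$, and each term with $i>k$ is at most

$$4^{-(k+1)^2}2^{k+1}d_k\le4^{-k^2}d_k/2.$$

Thus $O_k$ and $g|_{O_k}$ depend only on the first $k$ entries of the input. By (2.1) and compactness, an orbit segment starting outside $X$ lies in some $O_k$. Uniqueness in Lemma 2.2 now gives (b).

Finally, if $\omega$ and $\omega'$ share $k$ digits, the corresponding functions satisfy $|g-g'|\le2^{-k}$. The subgradient inequality gives $\frac{d}{dt}\|T(t)x-T'(t)x\|^2\le4\cdot2^{-k}$ almost everywhere, which proves (c). $\square$

## 3 Main results

The following theorem contains all the upper and lower bounds.

**Theorem 3.1** *In the setting of Sections 1 and 2, assume that $\dim H\ge3$ and $\mathbb B\subset C$. Put $L=\gamma\alpha$.*

(i) *If $L<\bar\gamma$, some deterministic 1-limit method succeeds on every instance. If $L<\bar\gamma_e$ and $C$ is bounded, some deterministic 1-limit method succeeds on every uniquely solvable instance.*

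(ii) *If $L\le\bar\gamma_e$, some deterministic 2-limit method succeeds on every solvable instance.*

(iii) *If $L\ge\bar\gamma$, then for every 1-limit method and every $p>0$ there is a solvable instance on which the probability of success is less than $p$. If $L\ge\bar\gamma_e$, this instance can be chosen uniquely solvable.*

(iv) *If $L>\bar\gamma_e$, then for every $k$ and every $k$-limit method there is a uniquely solvable instance on which the probability of success is zero.*

*Proof* Write $Q=A-\gamma f$. For a real number $b$ with $L\le b\le\bar\gamma_e$, the operator $K_b=(bI-A)_+$ is compact, since the continuous function $t\mapsto(b-t)_+$ vanishes on the essential spectrum. Also $A+K_b\ge bI$, and so

$$\langle(Q+K_b)x-(Q+K_b)y,x-y\rangle\ge(b-L)\|x-y\|^2\qquad(x,y\in C).\tag{3.1}$$

Let $U$ be the mapping of Lemma 2.4. The argument has seven steps.

**Step 1. Proof of (i).**

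The first assertion is Lemma 2.1 applied to $U$ and $fP_C$.

For the second, fix $b\in(L,\bar\gamma_e)$ and put $K=K_b$ and $Q_n=Q+n(I-U)$. For $z\in C$, the mapping $x\mapsto Q_nx+Kx-Kz$ is Lipschitz and strongly monotone. Its variational inequality on $C$ has a unique solution $\Lambda z$, and (3.1) gives

$$\|\Lambda z-\Lambda z'\|\le\|Kz-Kz'\|/(b-L).$$

By Schauder's theorem, $\Lambda$ has a fixed point. At that point the continuous function

$$x\mapsto\sup_{y\in C}\langle Q_nx,x-y\rangle$$

vanishes. The $n$th procedure evaluates this function at $c_1,c_2,\dots$ and returns the first point $x_n$ at which its value is below $1/n$. This takes finitely many queries.

For $y\in\mathcal F$ we have $\langle x-Ux,x-y\rangle\ge\frac12\|x-Ux\|^2$. Therefore

$$\langle Qx_n,x_n-y\rangle+\frac n2\|x_n-Ux_n\|^2\le\frac1n\qquad(y\in\mathcal F),\tag{3.2}$$

and in particular $x_n-Ux_n\to0$.

Suppose that $x_n\rightharpoonup x$ along a subsequence. Then $x\in\mathcal F$, since $I-U$ is demiclosed. Along this subsequence, (3.1), (3.2) and the compactness of $K$ give

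$$(b-L)\|x_n-x\|^2\le\frac1n+\langle Kx_n-Kx-Qx,x_n-x\rangle\to0.$$

Passing to the limit in (3.2) shows that $x\in S$. If $S$ is a single point, the whole sequence converges to it in norm.

**Step 2. For $L\le\bar\gamma_e$, the set $S$ is described by countably many weakly continuous inequalities.**

Put $K=K_L$ and $q_i=P_{\mathcal F}c_i$, and define

$$\Phi_m(x)=\max_{i\le m}\max\big\{\langle c_i-q_i,x-q_i\rangle,\ \langle Qq_i+Kq_i-Kx,x-q_i\rangle\big\}.\tag{3.3}$$

These functions increase with $m$. They are weakly continuous on bounded sets because $K$ is compact. We claim that

$$S=\{x\in C:\Phi_m(x)\le0\text{ for all }m\}.\tag{3.4}$$

Let $x\in S$. The first expression in (3.3) is nonpositive by the projection inequality. By (3.1), the second is at most $\langle Qx,x-q_i\rangle\le0$.

Conversely, let $x$ belong to the right side of (3.4). Letting $c_i\to x$ in the first expression gives $\|x-P_{\mathcal F}x\|^2\le0$, so $x\in\mathcal F$. The points $q_i$ are dense in $\mathcal F$, and hence

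$$\langle Qq+Kq-Kx,x-q\rangle\le0\qquad(q\in\mathcal F).$$

As in Minty's lemma, take $q=x+t(y-x)$ with $y\in\mathcal F$, divide by $t$, and let $t\downarrow0$. This gives $\langle Qx,x-y\rangle\le0$, so $x\in S$.

**Step 3. Proof of (ii).**

By Lemma 2.1 with anchor and initial point $c_i$, finitely many queries produce points $q_{i,n}\in C$ with $q_{i,n}\to q_i$ as $n\to\infty$. Define $\Phi_{m,n}$ by (3.3) with $q_{i,n}$ in place of $q_i$. Then $\Phi_{m,n}\to\Phi_m$ uniformly on $C_m=C\cap m\mathbb B$.

Let $j(m,n)$ be the least $j\le n$ such that

$$\sup_{C_m}|\Phi_{m,j}-\Phi_{m,l}|\le1/m\qquad(j\le l\le n).$$

The procedure with index $(m,n)$ returns

$$x_{m,n}=\operatorname{sel}\{x\in C_m:\Phi_{m,j(m,n)}(x)\le1/m\}.$$

It uses finitely many queries. It is Borel because the suprema above, and the minima over fixed weakly compact sets that decide the tests in $\operatorname{sel}$, are continuous functions of the vectors $q_{i,l}$ and $Qq_{i,l}$.

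For fixed $m$, the sequence $j(m,n)$ is nondecreasing in $n$, and it is bounded by uniform convergence. It is thus eventually equal to some $j(m)$, and $|\Phi_{m,j(m)}-\Phi_m|\le1/m$ on $C_m$. Hence $\lim_nx_{m,n}=\operatorname{sel}(S_m)$ for a closed set $S_m$ satisfying

$$S\cap m\mathbb B\subset S_m\subset\{x\in C:\Phi_m(x)\le2/m\}.$$

Let $W$ be weakly compact. If $W$ meets $S$, it meets $S_m$ for all large $m$. Conversely, suppose that $z_m\in W\cap S_m$ for infinitely many $m$, and let $z$ be a weak cluster point. Since $\Phi_l(z_m)\le2/m$ for $m\ge l$, we get $\Phi_l(z)\le0$ for all $l$. By (3.4), $z\in W\cap S$.

Lemma 2.5 therefore gives

$$\lim_{m\to\infty}\lim_{n\to\infty}x_{m,n}=\operatorname{sel}(S)\in S.$$

**Step 4. A family of instances for $L\ge\bar\gamma$.**

Fix an integer $N\ge2$. In Steps 4–6, a *word* is a sequence of at most $N$ positive integers, and a *leaf* is a word of length $N$. Leaves are ordered lexicographically. We write $\xi|l$ for the first $l$ entries of $\xi$, and $\sigma j$ for $\sigma$ followed by $j$. For a nonempty word $\tau=(j_1,\dots,j_l)$, put $w_\tau=4^{-(j_1+\dots+j_l)}$.

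Set $D=(A-LI)_+$ and $\kappa=\gamma(1-\alpha)$. Choose orthonormal vectors $e,e_0$, and vectors $v_\tau$ orthogonal to both, as follows.

*Case 1: $L\ge\bar\gamma_e$.* For each $r>0$, the spectral subspace of $A$ for $[0,L+r]$ is infinite-dimensional, and $D$ has norm at most $r$ on it. We may therefore choose the $v_\tau$ pairwise orthogonal, with $\|v_\tau\|=1/(3N)$ and $\|Dv_\tau\|\le\kappa w_\tau/8$.

*Case 2: $\bar\gamma\le L<\bar\gamma_e$.* Here $\bar\gamma$ is an eigenvalue of $A$. Take a unit eigenvector $e_1$, and then $e,e_0\perp e_1$. Put $v_\tau=(j_l\bmod N)(3N)^{-l}e_1$, so that $Dv_\tau=0$.

Choose $\varepsilon\in(0,1]$ with $\varepsilon\|D\|\le\kappa/8$. For every word $\sigma$, of length $|\sigma|$, define

$$s_\sigma=\varepsilon\sum_{l=1}^{|\sigma|}\big(v_{\sigma|l}-w_{\sigma|l}e_0\big),\qquad X_\sigma=\overline{\operatorname{conv}}\{s_\xi:\xi\text{ is a leaf extending }\sigma\}.$$

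Then $s_\sigma\perp e$ and $\|s_\sigma\|\le2\varepsilon/3$. With $\delta=\frac\varepsilon2(3N)^{-N}$, we have

$$\operatorname{dist}(X_{\sigma i}+\mathbb Re,\ X_{\sigma j}+\mathbb Re)\ge\delta\qquad(|\sigma|<N,\ 0<|i-j|<N).\tag{3.5}$$

Indeed, in Case 1 the components in the direction of $v_{\sigma i}$ differ by $\varepsilon/(3N)$. In Case 2 the components along $e_1$ differ by at least $\varepsilon(3N)^{-|\sigma|-1}\big(1-\frac{N-1}{3N-1}\big)\ge\delta$.

A *schedule* is a nondecreasing sequence $\nu=(\nu_k)$ of leaves. Its *type* is the longest word $\sigma$ that $\nu_k$ extends for all large $k$. If $\sigma$ is not a leaf, the entry of $\nu_k$ following $\sigma$ tends to infinity.

For a schedule $\nu$ and $\omega\in\{0,1\}^{\mathbb N}$, define an instance $\mathcal I(\nu,\omega)$. Its semigroup is that of Lemma 2.6 with

$$Z_k=\overline{\operatorname{conv}}\{s_\xi:\xi\text{ is a leaf},\ \xi\ge\nu_k\}.$$

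Its contraction is

$$f(x)=P_C\big(\gamma^{-1}((A-D)x-\kappa e_0)\big),$$

and all the operators and functions in (1.1)–(1.3) are zero. Then $\mathcal F=h(\omega)e+\bigcap_kZ_k\subset\varepsilon\mathbb B$.

Since $\|A-D\|\le L$, the mapping $f$ is an $\alpha$-contraction, and its projection is inactive for $x\in\mathbb B$. Hence $Qx=Dx+\kappa e_0$ on $\mathbb B$. Problem (1.4) is the minimization of a continuous convex quadratic over $\mathcal F$, so it is solvable.

We claim that, if $\nu$ has type $\sigma$, then

$$S\subset X_\sigma+h(\omega)e,\qquad\text{and in Case 1 the set }S\text{ is a single point.}\tag{3.6}$$

For $\|x\|\le\varepsilon$, our choices give

$$\tfrac34\kappa w_\tau\le-\langle Qx,v_\tau-w_\tau e_0\rangle\le\tfrac54\kappa w_\tau.$$

If two leaves $\xi<\eta$ first differ at place $l$, then $\sum_{i\ge l}w_{\eta|i}\le w_{\xi|l}/3$. Consequently

$$\langle Qx,s_\eta-s_\xi\rangle\ge\varepsilon\kappa\big(\tfrac34-\tfrac5{12}\big)w_{\xi|l}=\tfrac13\varepsilon\kappa w_{\xi|l}.\tag{3.7}$$

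For large $k$, let $Z_k'$ be the closed convex hull of the points $s_\xi$ for leaves $\xi\ge\nu_k$ extending $\sigma$. Let $x\in S$ and $z=x-h(\omega)e$. We show that $z\in\bigcap_kZ_k'$, a subset of $X_\sigma$. This is immediate if $\sigma$ is empty.

Otherwise, let $Y$ be the closed convex hull of the points $s_\eta$ for leaves $\eta$ that come after all leaves extending $\sigma$. By weak compactness, $Z_k=\operatorname{conv}(Z_k'\cup Y)$. Decompose $z$ accordingly for each large $k$ and pass to weak limits along a subsequence. This yields

$$z=(1-t)a+ty,\qquad a\in\bigcap_kZ_k',\quad y\in Y,\quad 0\le t\le1.$$

By (3.7), $\langle Qx,y-a\rangle\ge\varepsilon\kappa w_\sigma/3>0$. Testing (1.4) at $a+h(\omega)e$ gives $t\langle Qx,a-y\rangle\ge0$. Thus $t=0$, as required.

It remains to see that $\bigcap_kZ_k'=\{s_\sigma\}$ in Case 1. This is clear if $\sigma$ is a leaf. Otherwise let $j$ be the entry of $\nu_k$ following $\sigma$, and let $H_j$ be the closed span of the $v_\tau$ with $\tau$ extending some $\sigma i$, $i\ge j$. Then

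$$Z_k'\subset s_\sigma+H_j+[-2\cdot4^{-j},0]\,e_0.$$

Here $j\to\infty$, $H_j\perp e_0$ and $\bigcap_jH_j=\{0\}$. This proves (3.6).

**Step 5. Finitely many outputs depend, up to small probability, on finitely many terms of the schedule.**

Fix a 1-limit method with outputs $x_n$. Choose $\omega$ by fair coin tosses, independently of the seed $u$, and write $\mathbb P_\nu$ for probabilities when the method is run on $\mathcal I(\nu,\omega)$. By Lemma 2.6(c), the run is a Borel function of $(u,\omega)$.

Call an event *finite* if, for some $n$, it says that the first $n$ procedures stop and $(x_1,\dots,x_n)$ lies in a given Borel set. We claim that, for a finite event $E$, a schedule $\nu$ and $r>0$, there is $k$ such that

$$\mathbb P_{\nu'}(E)\ge\mathbb P_\nu(E)-r\quad\text{whenever }\nu'\text{ and }\nu\text{ share their first }k\text{ terms.}\tag{3.8}$$

Fix $u$ and run the first $n$ procedures in turn on $\mathcal I(\nu,\omega)$. Call $\omega$ *exceptional* if some orbit query starts in $\mathcal F$. Suppose that the first such query is the $l$th query, with starting point $x$. By Lemma 2.6(b), the first $l-1$ answers are constant on a cylinder containing $\omega$. This cylinder and $l$ determine $x$, and hence determine $h(\omega)=\langle x,e\rangle$. There are countably many pairs of a cylinder and an index, and $h$ is at most two-to-one. Thus only countably many $\omega$ are exceptional.

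If $\omega$ is not exceptional and $E$ occurs, only finitely many queries have been made. By Lemma 2.6(b), $E$ then also occurs on $\mathcal I(\nu',\omega)$ whenever $\nu'$ shares sufficiently many terms with $\nu$.

Now take any schedules $\nu^k$ that share their first $k$ terms with $\nu$. Fubini's theorem and Fatou's lemma give $\liminf_k\mathbb P_{\nu^k}(E)\ge\mathbb P_\nu(E)$. This proves (3.8).

**Step 6. Proof of (iii).**

Suppose that the method succeeds with probability at least $p$ on every $\mathcal I(\nu,\omega)$. We show that each level of the tree of words forces a further probability $p-1/N$ of oscillation. The argument is in the spirit of the probability hierarchies of inductive inference [15].

Let $O$ be the event that all procedures stop and $\limsup_{n,n'\to\infty}\|x_n-x_{n'}\|\ge\delta$. We prove the following by downward induction on $|\sigma|$.

*Let $\pi$ be a finite, possibly empty, nondecreasing list of leaves, all preceding the leaves that extend $\sigma$. Then some schedule $\nu$ of type $\sigma$ begins with $\pi$ and satisfies*

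$$\mathbb P_\nu(O)\ge(N-|\sigma|)(p-1/N).\tag{3.9}$$

If $\sigma$ is a leaf, continue $\pi$ with the constant value $\sigma$.

Otherwise put $d=(N-|\sigma|-1)(p-1/N)$ and $\pi_1=\pi$. Given $\pi_j$, the induction hypothesis provides a schedule $\nu^j$ of type $\sigma j$ that begins with $\pi_j$ and has $\mathbb P_{\nu^j}(O)\ge d$. Success and $O$ are disjoint, so their union has probability at least $d+p$.

By (3.6), we can choose $n_j\ge j$ so large that the following finite event $E_j$ satisfies $\mathbb P_{\nu^j}(E_j)\ge d+p-1/j$: the first $n_j$ procedures stop, and for some $n,n'\in[j,n_j]$,

$$\|x_n-x_{n'}\|>\delta-1/j\qquad\text{or}\qquad\operatorname{dist}(x_n,X_{\sigma j}+\mathbb Re)<1/j.\tag{3.10}$$

Using (3.8), choose an initial piece $\pi_{j+1}$ of $\nu^j$ such that every schedule beginning with it gives $E_j$ probability at least $d+p-2/j$. Take it longer than $\pi_j$ and ending in a leaf that extends $\sigma j$. Its entries precede the leaves extending $\sigma(j+1)$, so the construction can continue.

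The union of the lists $\pi_j$ is a schedule $\nu$ of type $\sigma$ with

$$\mathbb P_\nu(E_j)\ge d+p-2/j\qquad(j\ge1).$$

Consider a run for which $O$ fails. If some procedure does not stop, then $E_j$ fails for all large $j$. If all stop, some tail of $\{x_n\}$ has diameter less than $\delta$. The first alternative in (3.10) then fails for large $j$. By (3.5), for large $j$ the second holds for at most one of the indices $j,\dots,j+N-1$. Hence

$$\limsup_{j\to\infty}\sum_{i=j}^{j+N-1}\mathbf 1_{E_i}\le1+N\mathbf 1_O.$$

The sums are bounded, so the reverse Fatou inequality gives $N(d+p)\le1+N\,\mathbb P_\nu(O)$. This is (3.9).

For the empty word, (3.9) yields $Np-1\le1$. Choosing $N>2/p$ gives a contradiction. In Case 1 all the instances used are uniquely solvable, so both assertions of (iii) follow.

**Step 7. Proof of (iv).**

Choose $b\in(\bar\gamma_e,L)$. The spectral subspace $V$ of $A$ for $[0,b]$ is infinite-dimensional. Let $W=V\cap\mathbb B$. Take all the data in (1.1)–(1.3) to be zero, and use the semigroup

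$$T(t)x=P_Wx+\exp(-t)(x-P_Wx).$$

Then $\mathcal F=W$. In coordinates with respect to an orthonormal basis of $V$, put

$$R(x_1,x_2,\dots)=(1-\|x\|,x_1,x_2,\dots).$$

This version of Kakutani's mapping [16] sends $W$ into $W$, is $\sqrt2$-Lipschitz, and has no fixed point.

Choose an orthonormal family $\{e_\tau\}$ in $V$ indexed by all nonempty finite sequences of positive integers. For $z\in\mathbb N^{\mathbb N}$ put $a_z=\sum_{l\ge1}2^{-l}e_{z|l}\in W$. If $z$ and $z'$ first differ at place $l$, then

$$\|a_z-a_{z'}\|^2=\tfrac83\,4^{-l}.\tag{3.11}$$

A *tree* is a nonempty set $\mathcal T$ of finite sequences of positive integers that is closed under taking initial segments. Trees form a compact metrizable space in the product topology. Put $n(\mathcal T,z)=\sup\{l\ge0:z|l\in\mathcal T\}$, and call $z$ a *branch* if this number is infinite. With $2^{-\infty}=0$, define

$$\rho_{\mathcal T}(x)=\inf_{z\in\mathbb N^{\mathbb N}}\big(\|x-a_z\|+2^{-n(\mathcal T,z)}\big)\qquad(x\in W).$$

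This function is $1$-Lipschitz in $x$ and takes values in $[0,3]$. It is an infimum of continuous functions of $(\mathcal T,x)$, so it is jointly upper semicontinuous, hence Borel.

Its zeros are exactly the points $a_z$ with $z$ a branch of $\mathcal T$. Indeed, if $a_{z^i}\to x$ and $n(\mathcal T,z^i)\to\infty$, then (3.11) shows that $z^i$ converges to a branch $z$ with $a_z=x$.

The mapping $\Psi_{\mathcal T}(x)=\rho_{\mathcal T}(x)(x-Rx)$ is $11$-Lipschitz and bounded by $6$ on $W$. Put

$$c=(L-b)/11,\qquad f_{\mathcal T}=\gamma^{-1}(A-c\Psi_{\mathcal T})P_W.$$

Since $\|A|_V\|\le b$, the mapping $f_{\mathcal T}$ is an $\alpha$-contraction with values in $\mathbb B\subset C$. On $W$ we have $Q=c\Psi_{\mathcal T}$. Every zero of $\rho_{\mathcal T}$ solves (1.4). Conversely, testing (1.4) for a solution $x$ at the point $Rx$ gives $\rho_{\mathcal T}(x)\|x-Rx\|^2\le0$. Thus

$$S=\{x\in W:\rho_{\mathcal T}(x)=0\}=\{a_z:z\text{ is a branch of }\mathcal T\}.\tag{3.12}$$

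Fix a $k$-limit method. On these instances, stopping, the outputs, and the existence and values of all the limits are Borel in $(\mathcal T,u)$. By (3.12), success is a Borel condition on $(\mathcal T,u)$. Integrating in $u$, we see that

$$\mathcal B=\{\mathcal T:\text{the probability of success is positive}\}$$

is Borel. It contains no tree without branches.

Suppose that $\mathcal B$ contains every tree with exactly one branch. This contradicts a known inseparability property (see [17]), whose short proof we include.

Let $E\subset\{0,1\}^{\mathbb N}$ be Borel. By Lemma 2.3 there are a closed $Y\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\chi:Y\to E$. For $y\in\{0,1\}^{\mathbb N}$ put

$$\mathcal T_y=\{\emptyset\}\cup\{z|l:\ l\ge1,\ z\in Y,\ \chi(z)|l=y|l\}.$$

This is a tree. Whether it contains a given sequence of length $l$ depends only on $y|l$, so $y\mapsto\mathcal T_y$ is continuous. Since $Y$ is closed and $\chi$ is continuous, the branches of $\mathcal T_y$ are the points of $\chi^{-1}(y)$. There is exactly one branch if $y\in E$ and none otherwise.

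Hence $E=\{y:\mathcal T_y\in\mathcal B\}$. If $\mathcal B\in\mathbf\Sigma^0_\xi$, every Borel subset of $\{0,1\}^{\mathbb N}$ then belongs to $\mathbf\Sigma^0_\xi$, contrary to Lemma 2.3. Some tree with exactly one branch therefore lies outside $\mathcal B$, and (iv) follows. $\square$

**Remark 3.1** For $A=\operatorname{diag}(\frac12,1,1,\dots)$ on $\ell^2$ and $\alpha=\frac12$, the two thresholds are $\gamma=1$ and $\gamma=2$. For $1<\gamma\le2$, two limits suffice although $A-\gamma f$ can fail to be monotone, as it does for $f=\frac12I$.

We record three consequences of Theorem 3.1.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, the least $k\ge1$ for which a deterministic $k$-limit method succeeds on the indicated class is as follows, where $\infty$ means that there is no such $k$.*

| Class of instances | $\gamma\alpha<\bar\gamma$ | $\bar\gamma\le\gamma\alpha<\bar\gamma_e$ | $\gamma\alpha=\bar\gamma_e$ | $\gamma\alpha>\bar\gamma_e$ |
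|---|---|---|---|---|
| solvable | 1 | 2 | 2 | $\infty$ |
| uniquely solvable, $C$ bounded | 1 | 1 | 2 | $\infty$ |

*For each fixed $p\in(0,1]$, the same table holds for randomized methods required to succeed with probability at least $p$ on each instance of the class.*

*Proof* The upper bounds are (i) and (ii), and the lower bounds are (iii) and (iv). $\square$

**Corollary 3.2** *Let $\dim H\ge3$, $C=H$, $\|A\|\le1$ and $\gamma=\bar\gamma/\alpha$. For any initial point and any parameters in (1.5) with $\alpha_n\in(0,1)$, condition (1.6) holds, but there is a solvable instance on which $\{x_n\}$ does not converge strongly to a solution of (1.4). In particular, Theorem 3.1 of [1] fails at this value of $\gamma$.*

*Proof* Condition (1.6) holds because $0<\alpha_n\bar\gamma<1$. The first $n$ steps of (1.5) form a deterministic procedure, so the scheme is a 1-limit method whose probability of success is $0$ or $1$. Apply (iii) with $p=1$. $\square$

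**Corollary 3.3** *Let $H$ be infinite-dimensional, $\mathbb B\subset C$ and $A=I$. For solvable instances, and also for uniquely solvable ones, the least number of limits is $1$ if $\gamma\alpha<1$, is $2$ if $\gamma\alpha=1$, and is $\infty$ if $\gamma\alpha>1$.*

*Proof* Apply Theorem 3.1 with $\bar\gamma=\bar\gamma_e=1$. $\square$

**Remark 3.2** Under its assumptions, Theorem 3.1 relates to earlier work in the following ways.

1. The range $\gamma\alpha<\bar\gamma$ of [2] is optimal for each individual $A$, among all methods of Definition 2.1 that produce one convergent sequence.
2. The use of two limits in the hierarchical problem [3, 4] is unavoidable: no adaptive or random choice of a diagonal sequence removes the second limit. Two limits also remain sufficient beyond monotonicity, exactly up to $\bar\gamma_e$.
3. In contrast with [6], the lower bounds exclude convergence itself, allow randomization, and place no span or support restriction on the queries.

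The upper bounds count limits and allow arbitrary Borel computation between queries, so they make no claim of efficiency. Dimensions one and two, and sets $C$ that do not contain the unit ball, are not covered by the classification.
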